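# Imitating Whole Trajectories without Error Compounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Imitation Learning (IL) in episodic Markov Decision Processes (MDPs) with $S$ states, horizon $H$ and known transitions, given $N$ trajectories of an arbitrary Markov expert. We show that error compounding can be removed for the entire trajectory. There is a learner whose rollout, averaged over the dataset, can be coupled with an expert rollout so that at every time step the two differ with probability $\widetilde O(S^3/N)$. Its expected suboptimality is therefore $\widetilde O(S^3H/N)$ for every reward that is 1-Lipschitz in the Hamming distance between trajectories, additive or not. The bound needs no mixing, determinism or optimality assumption and does not depend on the number of actions. We also prove a lower bound $\Omega(SH\min\{S,H\}/N)$. Thus the dependence on $H$ and $N$ is optimal up to logarithms. Trajectory rewards are also strictly harder than additive ones: when $S\ge H$, knowing the transitions does not improve on behavior cloning. The upper bound is information theoretic, and we do not give an efficient algorithm.

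## 1 Introduction

Imitation is used when the objective of a task is hard to write down, and such an objective need not be a sum of per-step rewards. A driver should keep to the lane she chose, an investor cares about the spread of returns, and a robot may have to obey a temporal specification. These objectives depend on how behavior at different times fits together.

We consider an MDP with $S$ states, finitely many actions, initial distribution $\rho$ and time-varying transitions $P_t$, all known to the learner. A trajectory is $\tau=(z_1,\dots,z_H)$ with $z_t=(s_t,a_t)$, and $Q^\pi$ is its law under a policy $\pi$. We write $Qf$ for the expectation of $f$ under $Q$. The value of $\pi$ for a *trajectory reward* $f$ is
$$J_f(\pi)=Q^\pi f .$$
The learner receives a dataset $D$ of $N$ independent trajectories from $Q^*=Q^{\pi^*}$ and never observes $f$. The expert $\pi^*$ is Markov, possibly stochastic and time-varying. The learner's policy $\widehat\pi$ may depend on the history. The symbols $\lesssim$ and $C$ hide absolute constants, and $\iota=\log(3SHN)$.

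For additive rewards $f=\sum_t r_t(z_t)$ with $r_t\in[0,1]$, behavior cloning suffers quadratic error compounding (Ross and Bagnell, 2010). For deterministic experts its rate $SH^2/N$ is optimal when transitions are unknown, while Mimic-MD achieves $SH^{3/2}/N$ when they are known (Rajaraman et al., 2020). Rajaraman et al. (2021) proved that an error of order $H^{3/2}/N$ must occur with constant probability.

That last error is a fluctuation which can have either sign, and the same paper proposed to remove it on average by *near-unbiased realization*. Its Mimic-Mixture policy visits one chosen state at one chosen time with a probability whose mean over $D$ is within $O(1/N)$ of the expert's. Whether all states can be matched at once was left open.

Even matching all states at all times would not make the learner behave like the expert. Section 4.1 gives a learner that does so and still loses $H^2/N$ on a lane-keeping reward. This raises two questions.

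(i) Can the expert's whole trajectory law be realized without error compounding?

(ii) Do trajectory rewards have a statistical price compared with additive ones?

### Main Contributions

(i) We show that the learner's averaged rollout can be coupled with the expert's so that they disagree at each time with probability $O(S^3\iota^7/N)$ (Theorem 2). A number of demonstrations polylogarithmic in $H$ therefore suffices for agreement on most of the episode. The result covers all Lipschitz trajectory rewards, return distributions and multi-time marginals together (Corollary 1).

(ii) We prove a lower bound $\Omega(SH\min\{S,H\}/N)$, even for deterministic optimal experts (Theorem 3). It is tight up to a logarithm for rewards that measure the distance to a specification (Theorem 4).

(iii) We construct an estimator of the expert's behavior that is exactly unbiased given the past, nearly consistent with the dynamics, and nearly Markov at all time scales (Section 5).

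## 2 Related work

Methods that exploit the dynamics usually match feature expectations or occupancy measures (Abbeel and Ng, 2004; Ho and Ermon, 2016). For tabular deterministic experts, the best earlier bound of order $1/N$ is $SH^{3/2}/N$, and it concerns additive rewards (Rajaraman et al., 2020, 2021; Swamy et al., 2022). Behavior cloning does control the trajectory law (Foster et al., 2024), but in the time-varying tabular model its loss is quadratic in $H$. Rates of order $1/N$ are also known for optimal demonstrators in contextual bandits (Joshi et al., 2025) and for regularized objectives (Schlaginhaufen and Kamgarpour, 2026; Zhou et al., 2026).

The closest work beyond expected additive reward is that of Lazzati and Metelli (2025). With known transitions, they match the return distributions of all additive rewards to Wasserstein error $\epsilon$ from $\widetilde O(S|\mathcal A|H^3/\epsilon^2)$ demonstrations. Their guarantee holds with high probability and allows history-dependent experts. Ours concerns the averaged law and Markov experts, and needs $\widetilde O(S^3H/\epsilon)$ demonstrations. Our metric is a version of Ornstein's (1973) $\bar d$ distance, for which classical bounds assume contraction (Marton, 1996). Calo et al. (2026) use bicausal transport as a training objective for imitation.

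The goal of near-unbiased realization is due to Rajaraman et al. (2021). Our proof also borrows martingale control variates (Henderson and Glynn, 2002), averaging of Bayesian predictions over sample sizes (Yang and Barron, 1999), and exchange of path segments at a common state (Diaconis and Freedman, 1980). Its dyadic structure is in the spirit of Komlós et al. (1975).

## 3 Minimax framework and a reduction to trajectory law estimation

**Definition 1 (Lipschitz reward).** For $c\in\mathbb R_+^H$, a reward $f$ is *$c$-Lipschitz* if $|f(\tau)-f(\tau')|\le\sum_t c_t\mathbf 1(z_t\ne z'_t)$ for all sequences $\tau,\tau'$. It is *1-Lipschitz* if this holds with $c_t\equiv1$.

Examples are additive rewards, 1-Lipschitz functions of the return, and the Hamming distance $\mathrm{dist}(\tau,\Omega)$ to any nonempty set $\Omega$.

**Definition 2 (Disagreement distance).** Let $\mathsf W(Q,Q')=\min\max_t\Pr(z_t\neq z_t')$, where the minimum is over couplings of $Q$ and $Q'$.

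The rollout of a learner has law $\widehat Q=\mathbb E_D Q^{\widehat\pi}$. For a given MDP, we study
$$\min_{\text{learner}}\ \sup_{\pi^*\text{ Markov}}\ \mathsf W(Q^*,\widehat Q).\tag{OPT}$$
The following reduction lets us work with an estimate of $Q^*$ that no policy need induce.

**Theorem 1.** (i) $\mathsf W(Q,Q')$ is the maximum of $Qf-Q'f$ over all $c$ with $\sum_tc_t\le1$ and all $c$-Lipschitz $f$.

(ii) Suppose that for every finitely supported prior on triples $(\pi^*,f,c)$, with $(f,c)$ as in (i), there is a data-dependent probability law $R$ on sequences such that
$$\mathbb E[Q^*f-Rf]\le\epsilon,\qquad \mathbb E\big[R\widehat f-\max_\pi Q^\pi\widehat f\,\big]\le\epsilon',\qquad\text{where }\widehat f=\mathbb E[f\mid D].$$
Then the value of (OPT) is at most $\epsilon+\epsilon'$.

## 4 Minimax bounds for trajectory rewards

**Theorem 2.** For every MDP and every $N$, there is a learner such that for every Markov expert,
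$$\mathsf W(Q^*,\widehat Q)\le\epsilon_N:=\frac{CS^3\log^7(3SHN)}{N}.$$

**Corollary 1.** This learner has all of the following properties.

1. For every 1-Lipschitz $f$, $|J_f(\pi^*)-\mathbb EJ_f(\widehat\pi)|\le H\epsilon_N$.
2. If $\pi^*$ is also optimal for $f$, then $J_f(\pi^*)-J_f(\widehat\pi)\le100H\epsilon_N$ with probability at least $0.99$.
3. For every additive reward, the laws of the return under $Q^*$ and $\widehat Q$ are within Wasserstein distance $H\epsilon_N$.
4. For any $j$ times, the laws of $(z_{t_1},\dots,z_{t_j})$ under $Q^*$ and $\widehat Q$ are within total variation distance $j\epsilon_N$.

Items 1, 3 and 4 follow directly from the coupling, and item 2 follows from Markov's inequality. The case $j=1$ answers the question of Rajaraman et al. (2021) up to the factor $S^3\iota^7$. Their lower bound shows that the expectation in item 1 cannot be removed for general experts.

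**Theorem 3.** Let $S\ge4$ and $H\ge3$. There is an MDP with two actions in which, for every learner, some deterministic expert with trajectory support $\Omega$ satisfies
$$\widehat Q\,\mathrm{dist}(\cdot,\Omega)\gtrsim H\min\Big\{1,\frac{S\min\{S,H\}}N\Big\}.$$

The left side is the expected suboptimality for $f=-\mathrm{dist}(\cdot,\Omega)$, and the expert is optimal for this $f$. When $S\ge H$ and $N\ge SH$, the bound is $SH^2/N$. Behavior cloning attains it, since it deviates from a deterministic expert with probability at most $SH/N$. Additive rewards admit the better rate $SH^{3/2}/N$ in the same regime.

For rewards of this form, Theorem 3 is also nearly tight when $S<H$.

**Theorem 4.** There is a learner such that, for every deterministic expert and every specification $\Omega$ with $Q^*(\Omega)=1$,
$$\widehat Q\,\mathrm{dist}(\cdot,\Omega)\lesssim S^2H\log(2H)/N.$$

### 4.1 The two-lane example

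Take two lanes $1,2$ and two gates $g_1,g_2$, and let $N\ge H\ge 12$. The episode starts in a uniformly random lane. From lane $i$ the agent moves to $g_i$ with probability $1/(2N)$ and otherwise stays. At a gate it can return to its lane or cross to the other one. The expert always returns.

Consider the learner that returns at time–gate pairs seen in $D$ and crosses at the others. By symmetry its averaged state marginals are exactly the expert's. Its averaged state–action marginals are within $1/(2N)$ of the expert's.

Now let $n_i$ be the time spent in $\{i,g_i\}$, and take the 1-Lipschitz reward $f=|n_1-n_2|/2$. The expert always earns the maximum $H/2$. With probability $\Omega(H/N)$, the learner meets exactly one gate, meets it in the middle third of the episode, and crosses. Its expected loss is therefore $\Omega(H^2/N)$. Opposite mistakes cancel in the marginals, although each spoils its own episode.

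## 5 Realizing the trajectory law

We now construct the law $R$ required by Theorem 1. Fix a prior. The following normalizations affect only constants.

- We pad the episode with steps that leave the state unchanged, so that $H=2^k\ge2$, and we set $s_{H+1}=s_H$.
- The dataset has $2N$ trajectories, split into a *pilot* half and an *evaluation* half.
- We shift $f$ into $[0,1]$ and add $1/H$ to each $c_t$. Thus $c_t\ge1/H$ and $\sum_tc_t\le2$.

Write $h_t=(z_1,\dots,z_{t-1},s_t)$. Let $Q^\pi_{t,x}$ be the law of the future when $\pi$ starts from $s_t=x$, and let $p_t(x)=Q^*(s_t=x)$. A *window* is a dyadic interval $I=[t,t')$ in $[1,H+1)$. Its halves are $I_1=[t,m)$ and $I_2=[m,t')$. The expert's kernel from $s_t$ to $s_{t'}$ is $M_I^*$.

### 5.1 An estimator that works at every time scale

**Tests.** For $u\in\mathbb R^S$, let $V_r$ be the optimal value at time $r$ of the terminal payoff $u(s_{t'})$. Put $B_Iu=V_t$, and define the cumulative optimality gap
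$$G_I^u=\sum_{r\in I}\big[V_r(s_r)-P_rV_{r+1}(z_r)\big].$$
Each summand is nonnegative, and $G^u_I$ is positively homogeneous in $u$. For every policy $\pi$,
$$Q^\pi_{t,x}G_I^u=B_Iu(x)-Q^\pi_{t,x}u(s_{t'}),\qquad G_I^u=G_{I_1}^{B_{I_2}u}+G_{I_2}^u.\tag{1}$$

A *basic test from time $t$* has one of two forms:

- $v(s_r)$, with $r\ge t$ and $v\in[0,1]^S$;
- $\min\{G^u_J,1\}$, with $u\in[0,H]^S$ and $J$ a window starting at or after $t$.

A *test* is a linear combination of at most four basic tests with coefficients in $[-1,1]$. Tests have only $O(S)$ real parameters, however long their windows are.

**The estimator.** Let $\bar Q$ be the empirical Markov chain of the evaluation half. It starts from the empirical initial law and draws $(a_t,s_{t+1})$ from a uniformly random evaluation trajectory that is at $s_t$ at time $t$. Let $\bar p_t$ be its marginals and $\bar\pi_t$ its action probabilities.

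This chain is unbiased, but its transitions contain sampling noise that no policy can reproduce. We subtract an estimate of that noise. Let $Q_n$ be the posterior mean of $Q^*$ given the first $n$ pilot trajectories. For a function $T$ of the trajectory from time $t$ on, set
$$\xi^n_r(T)=Q_n[T\mid h_{r+1}]-Q_n[T\mid h_r,a_r],\qquad Y^n_t(T)=T-\sum_{r\ge t}\xi_r^n(T).$$
We take $\xi_r^n=0$ on $Q_n$-null histories. Almost surely $\bar Q\ll Q^*\ll Q_n$, so this convention is harmless. Dropping the superscript $n$ denotes the average over $0\le n<N$. Define the linear functional
$$\widetilde Q_{t,x}T=\bar Q\,[\,Y_t(T)\mid s_t=x\,].$$
If $\bar p_t(x)=0$, we call $x$ *unvisited* and use a fixed Markov policy for both $\widetilde Q_{t,x}$ and $\bar\pi_t(\cdot\mid x)$. Let $\widetilde M_I(x,y)=\widetilde Q_{t,x}\mathbf 1(s_{t'}=y)$. Its rows sum to one but may have negative entries.

Let $\mathcal F_t$ be generated by $(\pi^*,f,c)$, the pilot half, and the evaluation half up to $s_t$. We need three properties.

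1. **Unbiasedness.** $\widetilde M_I$ is $\mathcal F_{t'}$-measurable, and $\mathbb E[\widetilde M_I(x,\cdot)\mid\mathcal F_t]=M_I^*(x,\cdot)$ for visited $x$.
2. **Near feasibility.** $\widetilde Q_{t,x}T\ge\min_\pi Q^\pi_{t,x}T-\varepsilon$ for every test $T$ from time $t$.
3. **Near Markov property.** If $|I|>1$, then $|\widetilde Q_{t,x}[T-\check\theta(s_m)]|\le\varepsilon$ for every basic test $T$ from time $m$. Here $\check\theta(y)$ is $\widetilde Q_{m,y}T$ clipped to $[0,1]$.

The *defect* $\varepsilon_I(x)$ is the least $\varepsilon\ge0$ for which properties 2 and 3 hold, capped at 1. For unvisited $x$ it equals 1. It is a function of the data.

**Lemma 1.** Property 1 holds. Moreover, there are numbers $e_I(x)\in[0,1]$, determined by $\pi^*$, such that
$$\sum_xp_t(x)e_I(x)\lesssim S^3\iota^2/N\quad\text{for every }I,$$
and the event $\mathcal E=\{\varepsilon_I(x)\le e_I(x)\text{ for all }I,x\}$ has probability at least $1-(3SHN)^{-5}$.

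The estimator itself fluctuates at order $N^{-1/2}$. Lemma 1 says that its defects are only of order $1/N$.

### 5.2 From the estimator to a law on trajectories

Let $K_I(x,\cdot)$ be the positive part of $\widetilde M_I(x,\cdot)$, normalized to sum to one. For $I=\{t\}$, both kernels amount to drawing an action from $\bar\pi_t$ and applying the true transition $P_t$.

> **Algorithm 1.** $\mathrm{Sample}(I,x)$
>
> 1. If $I=\{t\}$, draw $a\sim\bar\pi_t(\cdot\mid x)$ and $y\sim P_t(\cdot\mid x,a)$. Record $z_t=(x,a)$ and return $y$.
> 2. Otherwise let $y_1=\mathrm{Sample}(I_1,x)$ and $y_2=\mathrm{Sample}(I_2,y_1)$.
> 3. Draw $y$ given $y_2$ from a maximal coupling of $K_{I_1}K_{I_2}(x,\cdot)$ and $K_I(x,\cdot)$. Return $y$. If $y\ne y_2$, we say that the call *jumps*.

By induction, the returned state has law $K_I(x,\cdot)$. Let $R$ be the law of the sequence recorded by $\mathrm{Sample}([1,H+1),s_1)$ with $s_1\sim\rho$.

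Each jump repairs the rounding errors of the scales below it, so errors add over $\log H$ scales instead of $H$ steps. No policy can make these jumps. The second inequality below shows that they give almost no advantage over the best policy.

**Lemma 2.** The law $R$ satisfies
$$\mathbb E[Q^*f-Rf]\lesssim \frac{S^3\iota^4}N,\qquad \mathbb E\big[R\widehat f-\max_\pi Q^\pi\widehat f\,\big]\lesssim \frac{S^3\iota^7}N.$$

Theorem 2 follows from Theorem 1 and Lemma 2.

## 6 Future work

For general Lipschitz rewards and long horizons, our bounds leave a gap between $S^2$ and $S^3$. The learner of Theorem 2 is obtained from a minimax argument and may use its entire history. We do not know whether it can be computed in polynomial time or replaced by a Markov policy.

## Appendix A

### A.1 Proof of Theorem 1

(i) Write $\max_t\Pr(z_t\ne z'_t)=\max_c\sum_tc_t\Pr(z_t\ne z_t')$. Exchange this maximum with the minimum over couplings, using the bilinear minimax theorem. Then apply Kantorovich duality to the cost $\sum_tc_t\mathbf 1(z_t\ne z'_t)$.

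(ii) The laws $Q^\pi$ of history-dependent policies are exactly the laws under which $s_1\sim\rho$ and $s_{t+1}\sim P_t(\cdot\mid z_t)$ given the past. They form a polytope. There are finitely many datasets, so learners form a compact convex set.

The payoff $\mathbb E[Q^*f-Q^{\widehat\pi}f]$ is affine and continuous in the learner, and affine in the prior. By the minimax theorem (Fan, 1953) and part (i), it suffices to exhibit a good learner for each prior. Let $\widehat\pi$ maximize $Q^\pi\widehat f$. Both $R$ and $\widehat\pi$ are functions of $D$, so
$$\mathbb E[Q^*f-Q^{\widehat\pi}f]=\mathbb E[Q^*f-Rf]+\mathbb E[R\widehat f-Q^{\widehat\pi}\widehat f\,]\le\epsilon+\epsilon'.\qquad\blacksquare$$

### A.2 Proof of Lemma 1

Let $\kappa=C_0S\iota$ for a large absolute constant $C_0$, and let $\epsilon_0=\kappa^2/N$. A *transition martingale* is a sum $\sum_{r\ge t}\zeta_r(h_{r+1})$ in which each $\zeta_r$ has mean zero over $s_{r+1}\sim P_r(\cdot\mid z_r)$. It has mean zero under every policy. The sum $\sum_{r\ge t}\xi^n_r(T)$ is an example.

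**Unbiasedness.** If $T$ depends only on $s_{t'}$, then $Y_t(T)$ depends only on $h_{t'}$. This gives the measurability claim.

Given $\mathcal F_r$, the empirical step from a visited state at time $r$ is unbiased, and it leads only to visited states. By backward induction, the law of the future under $\bar Q$ from a visited $(t,x)$ has conditional mean $Q^*_{t,x}$ given $\mathcal F_t$. The law of the past under $\bar Q$ is $\mathcal F_t$-measurable, and $Y_t(T)-T$ is a transition martingale determined by the pilot half. Property 1 follows.

The rest of the proof uses three facts.

**(F1) Projection.** The $\xi^n_r(T)$ are the transition increments of the Doob martingale of $T$ under $Q_n$. Hence, under $Q_n[\cdot\mid h_t]$, their sum is the orthogonal projection of $T$ onto the transition martingales, and $Y^n_t(T)$ is the residual. In particular $Q_n[Y^n_t(T)^2\mid h_t]\le Q_n[T^2\mid h_t]$.

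**(F2) Tails.** We use the John–Nirenberg argument. Suppose a process starts at 0 and has steps of size at most $L$. Suppose also that, from any stopping time, it moves by more than $L$ again with conditional probability at most $1/e$. By iteration, its absolute value exceeds $2Lj$ with probability at most $e^{-j}$.

By Kolmogorov's inequality, this applies with $L=O(1)$ to the sum of any fixed subset of the increments of an $O(1)$-bounded martingale. By Markov's inequality, it applies with $L=O(S)$ to an increasing process whose steps and conditional expected remaining growth are at most $S$.

**(F3) Splicing.** For $t=1,\dots,H$ in turn, randomly permute the continuations of the evaluation trajectories that share a state at time $t$. The expert is Markov, so the result is again an i.i.d. sample from $Q^*$. Given the original sample, its expected empirical measure is $\bar Q$. By Jensen's inequality, $\bar QX$ therefore satisfies every exponential moment bound that holds for the mean of $N$ independent copies of $X$.

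**Lemma 3.** For $0\le n<N$, let $X^n$ be a function on trajectories determined by the first $n$ pilot trajectories. Suppose that $|X^n|\le CH$ and $Q_n(|X^n|>b)\le e^{-3\kappa}$ for a fixed $b\ge1$. Put
$$X=\frac1N\sum_nX^n,\qquad \mu=\frac1N\sum_nQ_nX^n,\qquad \sigma^2=\frac1N\sum_nQ_n(X^n)^2.$$
With probability at least $1-e^{-\kappa}$, the three numbers $\mu$, $Q^*X$ and $\bar QX$ differ by at most $C(\sigma\sqrt{\kappa/N}+b\kappa/N)$.

*Proof.* First suppose $|X^n|\le b$. Let $U_n$ be adapted with $|U_n|\le b$, let $\mathbb E_n$ denote the one-step conditional mean, and fix $0<\alpha\le1/b$. The inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives, with probability at least $1-2e^{-2\kappa}$,
$$\Big|\sum_n(U_n-\mathbb E_nU_n)\Big|\le\alpha\sum_n\mathbb E_nU_n^2+2\kappa/\alpha.\tag{2}$$

The $(n+1)$-st pilot trajectory has conditional law $Q_n$ in the pilot's own filtration. It has conditional law $Q^*$ when that filtration is enlarged by $\pi^*$. Apply (2) in both filtrations to $(X^n)^2$ evaluated at this trajectory, with $\alpha=1/(3b^2)$. This gives
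$$Q^*X^2\le\frac1N\sum_nQ^*(X^n)^2\le2\sigma^2+Cb^2\kappa/N .$$
Next apply (2) in both filtrations to $X^n$, and apply it to $\bar QX$ through (F3). All three differences are at most $C(\alpha\sigma^2+b\kappa/N+\kappa/(\alpha N))$. Take a union bound over $\alpha=2^{-i}/b$ for $0\le i\le\log_2N$, and optimize.

In general, replace $X^n$ by zero where $|X^n|>b$. Recall that $Q_n$ is a conditional mean of $Q^*$, and that $\bar Q$ has mean $Q^*$ given $\pi^*$ and the pilot half. So in each of the three numbers, the discarded absolute mass has expectation at most $CHe^{-3\kappa}$. By Markov's inequality it exceeds $1/N$ with probability at most $e^{-2\kappa}$. ∎

**Uniformity.** Below we apply Lemma 3 for fixed times, states, tests $T$ and vectors $v,w\in[0,1]^S$. Unless stated otherwise, we take $b=C\kappa$, as (F2) permits. All expressions are $\mathrm{poly}(H)$-Lipschitz in the $O(S)$ real parameters involved. A net of size $e^{O(S\iota)}$ therefore makes the conclusions hold for all parameters at once when $C_0$ is large. We may then substitute parameters that depend on the data or on $\pi^*$.

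By (F3) and Chernoff's bound, we may also assume for all events $E=\{s_t=x,s_m=y\}$ with $t\le m$ that
$$\bar Q(E)\le2Q^*(E)+C\iota/N,\qquad Q^*(E)\le2\bar Q(E)+C\iota/N.\tag{3}$$
Lemma 3 with $b=1$ gives
$$\frac1N\sum_nQ_n(s_m=y)\le2p_m(y)+C\kappa/N.\tag{4}$$
The total failure probability in this proof is at most $(3SHN)^{-5}$.

**Step 1: near feasibility.** Let $T$ be a test, so that $|T|\le4$. Let $m_r(h_r)$ be the smallest expected value of $T$ that a policy can achieve from $h_r$. Put $\delta_r=P_rm_{r+1}-m_r\ge0$ and $\Gamma=\sum_{r\ge t}\delta_r$.

Then $T-m_t-\Gamma$ is a transition martingale, so $Y^n_t(T)-m_t=Y_t^n(\Gamma)$ under $Q_n$. Also
$$Q_n\Big[\sum_{j\ge r}\delta_j\ \Big|\ h_r,a_r\Big]=Q_n[T\mid h_r,a_r]-m_r\le8 .$$
Since $\Gamma^2\le2\sum_r\delta_r\sum_{j\ge r}\delta_j$, it follows that $Q_n[\Gamma^2\mid h_t]\le16\,Q_n[\Gamma\mid h_t]$.

Take $X^n=\mathbf 1(s_t=x)(Y^n_t(T)-m_t)$. By (F1), $\mu\ge0$ and $\sigma^2\le16\mu$. Lemma 3 yields
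$$\bar p_t(x)\Big(\widetilde Q_{t,x}T-\min_\pi Q^\pi_{t,x}T\Big)=\bar QX\ge\mu-C\sqrt{\mu\kappa/N}-C\epsilon_0\ge-C\epsilon_0.\tag{5}$$

**Step 2: accuracy.** For the rest of the proof, $T$ is a basic test from the midpoint $m$ of $I$. Let $\theta(y)=\widetilde Q_{m,y}T$ and $\theta^*(y)=Q^*_{m,y}T$.

Take $X^n=\mathbf 1(s_m=y)(Y^n_m(T)-v(y))$. By (F1) and (4), $\sigma^2\lesssim p_m(y)+\kappa/N$. At $v=\theta^*$ we have $Q^*X=0$, so
$$\bar p_m(y)\,|\theta(y)-\theta^*(y)|\lesssim\sqrt{p_m(y)\kappa/N}+\epsilon_0 .$$
Use this with (3) when $p_m(y)\ge C\epsilon_0$, and use $|\check\theta-\theta^*|\le1$ otherwise. We obtain
$$\sum_y\big(p_m(y)+\kappa/N\big)\big(\check\theta(y)-\theta^*(y)\big)^2\lesssim S\epsilon_0.\tag{6}$$

**Step 3: near Markov property.** Write $\mathbf 1_x=\mathbf 1(s_t=x)$. By the definition of $\widetilde Q$,
$$\bar p_t(x)\,\widetilde Q_{t,x}[T-\check\theta(s_m)]=A_1+A_2-A_3,$$
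where
$$A_1=\bar Q\big[\mathbf 1_x(Y_m(T)-\theta(s_m))\big],\qquad A_2=\bar Q\big[\mathbf 1_x(\theta-\check\theta)(s_m)\big],$$
$$A_3=\bar Q\Big[\mathbf 1_x\sum_{t\le r<m}\xi_r\big(T-\check\theta(s_m)\big)\Big].$$

*The term $A_1$.* Define $Y^{n,\circ}$ like $Y^n_m(T)$, but condition only on the history from $s_m$ on. Let $Z^n=Y^n_m(T)-Y^{n,\circ}$, which is a transition martingale from time $m$.

For a law $\nu$ on experts, let $\phi_y(\nu)$ be the minimum of $\int Q^\pi_{m,y}(T-M)^2\,d\nu(\pi)$ over transition martingales $M$. It lies in $[0,1]$. It is concave in $\nu$, being a minimum of linear functions.

Let $\nu_n$ be the posterior after $n$ pilot trajectories. Reveal the next one in three stages: $s_m$, then $h_m$, then everything. The resulting posteriors $\nu_n,\nu^\circ,\nu^+,\nu_{n+1}$ form a martingale. Because every expert is Markov, the future given $s_m$ has law $\int Q^\pi_{m,s_m}d\nu^\circ$, and the future given $h_m$ has law $\int Q^\pi_{m,s_m}d\nu^+$. By (F1), Pythagoras' theorem and concavity,
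$$Q_n(Z^n)^2=\mathbb E_n\big[\phi_{s_m}(\nu^\circ)-\phi_{s_m}(\nu^+)\big]\le\sum_y\big(\phi_y(\nu_n)-\mathbb E_n\phi_y(\nu_{n+1})\big),$$
where $\mathbb E_n$ conditions on the first $n$ pilot trajectories. The right side telescopes in expectation to at most $S$. So (F2) gives $\sum_nQ_n(Z^n)^2\lesssim S\kappa$ except with probability $e^{-\kappa}$, and we include this event in the union bound.

Let $w(y)=\bar Q(s_t=x\mid s_m=y)$. Then $A_1=\bar Q[(\mathbf 1_x-w(s_m))Y_m(T)]$. Since $\bar Q$ is Markov, $\mathbf 1_x-w(s_m)$ is orthogonal under $\bar Q$ to each $Y^{n,\circ}$. Hence $A_1=\bar QX$ for $X^n=(\mathbf 1_x-w(s_m))Z^n$. Here $\mu=0$ and $\sigma^2\lesssim S\kappa/N$, so $|A_1|\lesssim\epsilon_0$.

*The term $A_2$.* Applying (5) to $\pm T$ gives $\bar p_m(y)|\theta(y)-\check\theta(y)|\lesssim\epsilon_0$. The truncation step of Lemma 3 also gives $|\theta(y)|\lesssim\kappa$, because $\bar p_m(y)\ge1/N$ for visited $y$.

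Fix a large constant $C_1$. By (3), each $y$ with $Q^*(s_t=x,s_m=y)\le C_1\iota/N$ contributes $O(\iota\kappa/N)$. Every other $y$ contributes $O(\epsilon_0Q^*(s_t=x\mid s_m=y))$. Therefore
$$|A_2|\lesssim\epsilon_0\,\chi_I(x),\qquad \chi_I(x):=1+\sum_{y:\,p_m(y)>0}Q^*(s_t=x\mid s_m=y).$$

*The term $A_3$.* Let $\psi^n_v=Q_n[T\mid h_m]-v(s_m)$ and $a(v)=\frac1N\sum_nQ_n(\psi_v^n)^2$. Apply Lemma 3 with $b=1$ to $X^n=\psi_v^n\cdot(T-v(s_m))$. Here $\mu=a(v)$ and $\sigma^2\le a(v)$.

At $v=\theta^*$, the Markov property of $Q^*$ gives $Q^*X=0$. Thus $a(\theta^*)\lesssim\sqrt{a(\theta^*)\kappa/N}+\kappa/N$, so $a(\theta^*)\lesssim\kappa/N$. By (4) and (6), $a(\check\theta)\lesssim S\epsilon_0$.

Now take $X^n=\mathbf 1_x\sum_{t\le r<m}\xi^n_r(T-v(s_m))$. It has $\mu=0$, and $\sigma^2\le a(v)$ by orthogonality of martingale increments. Hence $|A_3|\lesssim\sqrt{S\epsilon_0\kappa/N}+\epsilon_0\lesssim\epsilon_0$.

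**Conclusion.** Set $e_I(x)=\min\{1,\,C\epsilon_0\chi_I(x)/p_t(x)\}$, with $\chi_I=1$ when $|I|=1$. If $e_I(x)<1$, then (3) gives $\bar p_t(x)\ge p_t(x)/4$, and Steps 1 and 3 give $\varepsilon_I(x)\le e_I(x)$. Finally $\sum_x\chi_I(x)\le2S$, so $\sum_xp_t(x)e_I(x)\lesssim S\epsilon_0\lesssim S^3\iota^2/N$. ∎

### A.3 Proof of Lemma 2

We first show that the part of the gap above a threshold is stable under perturbation of the terminal payoff.

**Lemma 4.** Let $\|u-u'\|_\infty\le b$ with $b>0$. Let $0<\eta\le\frac12$ and $\gamma=2+\frac2\eta\log(2N)$. If $\lambda\ge0$ and $(1-\eta)\lambda'\ge\lambda+\gamma b$, then for every policy $\pi$ and state $x$,
$$Q^\pi_{t,x}(G_I^{u'}-\lambda')_+\le Q^\pi_{t,x}(G^u_I-\lambda)_++\lambda'/N .$$

*Proof.* Write $G,G'$ for the two cumulative gaps, $\Delta_r,\Delta_r'$ for their summands, and $G_{<r},G'_{<r}$ for their partial sums. Let $U_r=V'_r-V_r$. Then $|U_r|\le b$ and $\Delta'_r-\Delta_r=U_r(s_r)-P_rU_{r+1}(z_r)$. With $\beta=2b/\eta-b$,
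$$\frac{\beta+P_rU_{r+1}}{\beta+U_r}=1-\frac{\Delta_r'-\Delta_r}{\beta+U_r}\le\exp\Big(\frac{\Delta_r-(1-\eta)\Delta'_r}{\beta-b}\Big).$$
So $(\beta+U_r(s_r))\exp\big(((1-\eta)G'_{<r}-G_{<r})/(\beta-b)\big)$ is a positive supermartingale. By Ville's inequality, outside an event $E$ of probability at most $1/N$,
$$(1-\eta)G'_{<r}-G_{<r}\le\tfrac{2b}\eta\log(2N)\quad\text{for all }r.$$

Let $r^*$ be the first $r$ with $G'_{<r}+\Delta'_r>\lambda'$. If it exists, then $G'_{<r^*}\le\lambda'$, and hence
$$G'_{<r^*}-G_{<r^*}\le\eta\lambda'+\tfrac{2b}\eta\log(2N)+\lambda'\mathbf 1_E .$$
Given $(h_{r^*},a_{r^*})$, the expectation of $\sum_{r\ge r^*}(\Delta'_r-\Delta_r)$ telescopes to at most $2b$. The claim follows by taking expectations in
$$(G'-\lambda')_+-(G-\lambda)_+\le\mathbf 1(r^*\text{ exists})\,(G'-G-\lambda'+\lambda).\qquad\blacksquare$$

**Step 1: rounding and jumps.** Suppose $\varepsilon_I(x)<1$. Near feasibility shows that the negative mass of $\widetilde M_I(x,\cdot)$ is at most $\varepsilon_I(x)$. Thus
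$$\|K_I(x,\cdot)-\widetilde M_I(x,\cdot)\|_1\le2\varepsilon_I(x).\tag{7}$$
The same bound holds for $K_{I_1}-\widetilde M_{I_1}$. Clipping the estimate of a basic test to $[0,1]$ changes it by at most $\varepsilon_I(x)$. Property 3 therefore gives, for basic tests $T$ from time $m$,
$$\big|\,\mathrm{clip}(\widetilde Q_{t,x}T)-K_{I_1}\check\theta(x)\big|\lesssim\varepsilon_I(x).\tag{8}$$
This is trivially true when $\varepsilon_I(x)=1$ as well. Taking $T=v(s_{t'})$ and using (7) on $I$ and $I_2$, we find that a call from $x$ jumps with probability at most
$$C\big(\varepsilon_I(x)+K_{I_1}\varepsilon_{I_2}(x)\big).\tag{9}$$

**Step 2: the error budget.** Let $x_I$ be the input of the call on $I=[t,t')$, and let $\omega_I$ be the sequence recorded before that call. Enlarge $\mathcal F_t$ by the independent random seeds of all calls on windows inside $[1,t)$. By property 1, $x_I$ and $\omega_I$ are $\mathcal F_t$-measurable. Moreover,
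$$\big\|\mathbb E[K_I(x,\cdot)\mid\mathcal F_t]-M^*_I(x,\cdot)\big\|_1\le2e_I(x)+CH\Pr(\mathcal E^c\mid\mathcal F_t).\tag{10}$$
Indeed, this is trivial if $e_I(x)=1$. If $e_I(x)<1$ and $x$ is unvisited, then $\mathcal E$ fails. In the remaining case use unbiasedness, (7) on $\mathcal E$, and $\|\widetilde M_I(x,\cdot)\|_1\le1+2H$ off $\mathcal E$.

Condition on $(\pi^*,f,c)$. Let $\nu$ and $\nu'$ be the laws of the input and output of a call, and let $\bar K$ be the conditional law of the output given the input. With $\nu_0=\min\{\nu,p_t\}$,
$$\nu'-p_{t'}=\nu_0(\bar K-M_I^*)+(\nu-\nu_0)\bar K-(p_t-\nu_0)M_I^* .$$
By (10) and Lemma 1,
$$\|\nu'-p_{t'}\|_1\le\|\nu-p_t\|_1+CS\epsilon_0+CH\Pr(\mathcal E^c\mid\pi^*,f,c).$$
Each $x_I$ is produced from $s_1$ by at most $k$ consecutive calls, namely those on the maximal windows in $[1,t)$. Hence
$$\mathbb E[e_I(x_I)+\varepsilon_I(x_I)\mid\pi^*,f,c]\lesssim\iota\big(S\epsilon_0+H\Pr(\mathcal E^c\mid\pi^*,f,c)\big).\tag{11}$$

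Let $c(I)=\sum_{r\in I}c_r$. Let $I^+$ be the parent of $I$, with the root as its own parent. Write $\mathbb E_R$ for expectation over Algorithm 1 with the data fixed, and define
$$\mathcal R(c)=\sum_Ic(I^+)\big(\mathbb E_R\,\varepsilon_I(x_I)+1/N\big).$$
This is linear in $c$, with coefficients that are functions of the data. Also $\sum_Ic(I^+)\le4(k+1)$. So for $\widehat c=\mathbb E[c\mid D]$,
$$\mathbb E\mathcal R(\widehat c\,)=\mathbb E\mathcal R(c)\lesssim\iota^2S\epsilon_0\lesssim S^3\iota^4/N.\tag{12}$$

**Step 3: a dyadic decomposition of the value.** We treat two cases together. In the *expert case*, $L_I=M_I^*$ and $F_t(\omega,x)$ is the expert's value of $f$ from state $x$ after an arbitrary sequence $\omega$ of $t-1$ pairs. In the *optimal case*, $L_I=B_I$ and $F_t(\omega,x)$ is the optimal value. In both cases, changing the $j$-th pair of $\omega$ changes $F_t$ by at most $c_j$.

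Fix an arbitrary sequence $o_I$ of $|I|$ pairs for each window, and define
$$u_I=F_{t'}(\omega_I\circ o_I,\cdot),\qquad u'_{I_1}=L_{I_2}u_I,\qquad u'_{I_2}=u_I.$$
Replacing $o_I$ by any other sequence changes $u_I$ by at most $c(I)$. Consequently $\|F_t(\omega_I,\cdot)-L_Iu_I\|_\infty\le c(I)$. The same comparison applied to the halves gives
$$\|u_J-u'_J\|_\infty\le c(J^+)\quad\text{for every non-root window }J.\tag{13}$$
Both $u_J$ and $u_J'$ are determined when the call on $J$ begins.

Put $g_I(u)=(L_Iu-K_Iu)(x_I)$. For a leaf $I=\{t\}$, put
$$\ell_I=F_t(\omega_I,x_I)-\mathbb E_{a,y}F_{t+1}(\omega_I\circ(x_I,a),y)-g_I(u_I),$$
where $(a,y)$ is drawn as in line 1 of Algorithm 1.

Follow the value $F$ along a run of the algorithm. A leaf decreases it by $\ell_I+g_I(u_I)$ on average. Line 3 of a call decreases it by $u_I(y_2)-u_I(y)$, up to an error of $2c(I)\mathbf 1(y\neq y_2)$. Since $L_I=L_{I_1}L_{I_2}$,
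$$\mathbb E_R[u_I(y_2)-u_I(y)]=\mathbb E_R\big[g_I(u_I)-g_{I_1}(u'_{I_1})-g_{I_2}(u'_{I_2})\big].$$
At the root, $u_I$ is constant and $g_I(u_I)=0$. Summing over all calls and using (9), we get
$$\rho F_1-Rf=\sum_{I\text{ leaf}}\mathbb E_R\,\ell_I+\sum_{J\text{ non-root}}\mathbb E_R\big[g_J(u_J)-g_J(u'_J)\big]+O(\mathcal R(c)).\tag{14}$$

**Step 4: the first inequality.** Use the expert case, in which $\rho F_1=Q^*f$. At a leaf, $|\ell_I|\le2c_t$. If $x_I$ is visited, then $\mathbb E[\ell_I\mid\mathcal F_t]=0$ because $\bar\pi_t$ is unbiased. If it is unvisited, then $\varepsilon_I(x_I)=1$.

For a non-root window $J$ starting at $t$,
$$g_J(u_J)-g_J(u_J')=(M^*_J-K_J)(u_J-u_J')(x_J),$$
and $u_J-u'_J$ is $\mathcal F_t$-measurable. By (10) and (13), the conditional mean of this term is at most $c(J^+)\big(2e_J(x_J)+CH\Pr(\mathcal E^c\mid\mathcal F_t)\big)$. Now (11), (12) and (14) give $\mathbb E[Q^*f-Rf]\lesssim S^3\iota^4/N$.

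**Step 5: the second inequality.** Fix the data and use the optimal case for $\widehat f$. This reward takes values in $[0,1]$ and is $\widehat c$-Lipschitz, with $\widehat c_t\ge1/H$.

Take $\eta=1/(k+2)$ in Lemma 4, and set $\Lambda_0=2$ and $\Lambda_{j+1}=(\Lambda_j+2\gamma)/(1-\eta)$. Then $\Lambda_k\le e(2+2k\gamma)\lesssim\iota^3$. Define the thresholds
$$\lambda_I=\Lambda_j\widehat c(I)\ \text{ for }|I|=2^j,\qquad \lambda'_J=\frac{\lambda_J+\gamma\,\widehat c(J^+)}{1-\eta}.$$
They satisfy $\lambda_I=\lambda'_{I_1}+\lambda'_{I_2}$.

Let $q_I$ be $\widetilde Q_{t,x_I}\min\{G_I^{u_I},\lambda_I\}$ clipped to $[0,\lambda_I]$. Define $q'_I$ in the same way from $u'_I$ and $\lambda_I'$. All thresholds are at least $1/H$, so each truncated gap divided by its threshold is a basic test. We prove three inequalities.

*(a) For a leaf, $\ell_I\ge-q_I$.* The optimality gap of an action for $\widehat f$ is nonnegative and within $2\widehat c_t=\lambda_I$ of $G_I^{u_I}$. So it is at least $G_I^{u_I}-\min\{G_I^{u_I},\lambda_I\}$. Now average over $a\sim\bar\pi_t$.

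*(b) For a non-root window $J$,*
$$g_J(u_J)-g_J(u'_J)\ge q_J-q'_J-C\lambda_{J^+}\big(\varepsilon_J(x_J)+1/N\big).$$
If $\varepsilon_J(x_J)=1$, this follows from (13). Otherwise write $J=[t,t')$ and let
$$T=(u'_J-u_J)(s_{t'})-\min\{G_J^{u_J},\lambda_J\}+\min\{G_J^{u'_J},\lambda'_J\}.$$
Then $T/\lambda_{J^+}$ is a test. By (1), (13) and Lemma 4, every policy satisfies
$$(B_Ju_J-B_Ju'_J)(x_J)+Q^\pi_{t,x_J}T\ge-\lambda'_J/N .$$
By near feasibility, $\widetilde Q_{t,x_J}$ satisfies the same inequality up to $\lambda_{J^+}\varepsilon_J(x_J)$. Replacing $\widetilde M_J$ by $K_J$ and clipping proves (b).

*(c) For a non-leaf window $I$,*
$$\mathbb E_R\,q_I\ge\mathbb E_R\big[q'_{I_1}+q'_{I_2}-C\lambda_I\varepsilon_I(x_I)\big].$$
By (1), the function
$$\min\{G_I^{u_I},\lambda_I\}-\min\{G_{I_1}^{u'_{I_1}},\lambda'_{I_1}\}-\min\{G_{I_2}^{u'_{I_2}},\lambda'_{I_2}\}$$
is nonnegative, and it equals $\lambda_I$ times a test. Condition on the start of the call. The claim is trivial if $\varepsilon_I(x_I)=1$. Otherwise apply near feasibility and clip. Then use (8) on the last term, recalling that $x_{I_2}\sim K_{I_1}(x_I,\cdot)$.

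Insert (a) and (b) into (14), and use (c) to bound the sum of the $q'_J$. This gives
$$\max_\pi Q^\pi\widehat f-R\widehat f\ \ge\ \mathbb E_R\Big[-\sum_{I\text{ leaf}}q_I+\sum_{I\text{ non-root}}q_I-\sum_{I\text{ non-leaf}}q_I\Big]-C\Lambda_k\mathcal R(\widehat c\,).$$
The bracket equals $-q_{\mathrm{root}}$. This is zero, because a constant terminal payoff has zero gap. Taking expectations and applying (12) proves the second inequality. ∎

### A.4 Proof of Theorem 3

Let $n_0=\lfloor H/3\rfloor$, $n_1=\lfloor S/4\rfloor$, $n_2=\min\{n_0,n_1\}$ and $\delta=\min\{1/(2N),\,1/(n_1n_2)\}$. The states are lanes $x$, gates $g_y$ and absorbing sinks $(y,\pm)$, for $x,y\in\mathbb Z_{n_1}$.

The episode starts in a uniformly random lane. For $1\le j\le n_2$, lane $x$ can move to gate $g_{x+j}$ at time $n_0+j$, and otherwise the agent stays in its lane. These moves do not depend on the actions, and each has unconditional probability $\delta$. This is possible since $n_2\delta\le1/n_1$. At gate $g_y$, action $\pm$ leads to sink $(y,\pm)$.

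The $n_1n_2$ reachable time–gate pairs correspond to distinct pairs $(x,y)$. Give the expert an independent uniform sign $\sigma_{x,y}$ at each of them, and a fixed action elsewhere.

Each pair is absent from $D$ with probability $(1-\delta)^N\ge1/2$. In that case the learner's action there is independent of $\sigma_{x,y}$. So with probability at least $n_1n_2\delta/4$, the learner goes from some lane $x$ to a sink $(y,-\sigma_{x,y})$.

Every trajectory in $\Omega$ differs from such a rollout on all of the first $n_0$ steps or on all of the last $n_0$ steps. The expected distance to $\Omega$, averaged over the signs, is therefore at least $n_0n_1n_2\delta/4$. Some choice of signs attains this bound. ∎

### A.5 Proof of Theorem 4

Pad to $H=2^k$ as in Section 5. The *signature* of a trajectory on $I=[t,t')$ is $(s_t,s_{t'})$, together with $a_t$ if $|I|=1$. Call $I$ *new* if no demonstration has the same signature on $I$. Let $\widehat\pi$ minimize
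$$\sum_I|I|\,Q^\pi(I\text{ is new}).$$
Under a deterministic expert, each signature takes at most $S^2$ values. Since $p(1-p)^N\le1/N$, we have $\mathbb E\,Q^*(I\text{ is new})\le S^2/N$. So the expected minimum is at most $(k+1)HS^2/N$.

We repair a rollout from the root downward. If the root is new, replace the whole rollout by a demonstration. At a window that is not new, proceed as follows.

- If it is a leaf, keep it.
- If neither half is new, recurse into both halves.
- Otherwise, overwrite it with a demonstrated segment that has the same signature.

The result consists of demonstrated segments with matching endpoints. The expert is Markov, so the result has positive probability under $Q^*$ and lies in $\Omega$. At most $2\sum_{I\text{ new}}|I|$ positions were changed. Taking expectations gives $\widehat Q\,\mathrm{dist}(\cdot,\Omega)\le2(k+1)HS^2/N$. ∎
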